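# Simultaneous non-crossing linear quantile regression on arbitrarily fine grids

Claude

*Autonomous unpublished manuscript*

Quantile regression (QR) describes a conditional distribution through its quantiles, and a detailed description calls for many levels. Simultaneous non-crossing quantile regression (SNQR) fits these levels together under ordering constraints. Its asymptotic normality has been obtained by showing that the constraints are eventually inactive, for well separated levels and for constraints that exclude nothing but crossing. In this paper, we remove both restrictions. We consider a correctly specified linear model with a fixed number of bounded covariates, regular conditional densities and levels in a compact subset of $(0,1)$. If the true coefficient increments lie uniformly inside a pointed constraint cone, SNQR is within $O_p(\log n/n)$ of individual QR at every level. This holds uniformly over the number, spacing and weights of the levels, and the rate cannot be improved in general. For fixed levels, the interior condition is necessary and sufficient for kernel-constrained SNQR to have the usual joint normal limit. For a fixed polyhedral cone that contains the true increments, possibly on its boundary, SNQR is uniformly root-$n$ consistent and asymptotically equivalent to an isotonic projection of individual QR. We also give conditions for the oracle property of SCAD-penalised SNQR on fine grids.

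**Keywords:** asymptotic normality; cone constraint; isotonic regression; multiple quantile regression; non-crossing; oracle property

## 1. Introduction

Quantile regression (QR), due to Koenker and Bassett (1978), shows how covariates act on each part of the distribution of a response. To recover that distribution one fits many quantile levels. Fits computed one level at a time can cross, and a standard remedy is to minimise a weighted sum of check losses under ordering constraints. Takeuchi, Le, Sears and Smola (2006) order the fits at the data points. Bondell, Reich and Wang (2010) order them on the whole covariate domain. Liu and Wu (2011) order the coefficients of a kernel representation. We use Liu and Wu's name, simultaneous non-crossing quantile regression (SNQR), for all these estimators.

Liu and Wu (2011, Theorems 1 and 3) obtained asymptotic normality and an oracle property for a fixed set of levels, assuming that the constraints are necessary as well as sufficient for non-crossing. Kernel constraints often fail this assumption (Example 1 below). For the exact non-crossing constraints, Bondell et al. (2010) allowed the levels to vary with $n$, provided that $\sqrt n$ times the smallest spacing tends to infinity; see also Neocleous and Portnoy (2008). These arguments show that the individual fits already satisfy the constraints with probability tending to one. They give no information once the constraints change the estimator.

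Several related problems have been studied. Ando and Li (2025) obtain non-crossing through a simplex parametrisation. For its monotone spline version, Ando, Hoshino and Tsay (2026) prove normality with $o(\sqrt n)$ basis functions and spline coefficients away from the boundary of the constraint set. Chernozhukov, Fernández-Val and Galichon (2010) and Westling, van der Laan and Carone (2020) monotonise a real-valued estimate after fitting, which need not preserve linearity in the covariates. Projection limits under binding constraints are classical for a parameter of fixed dimension (Geyer 1994). In QR they are available for constraints imposed level by level (Parker 2019; Cui, Sun and Zhou, in press). In SNQR, however, the constraints couple all the levels, whose number may be unbounded.

In this paper, we develop a limit theory for linear SNQR, with a fixed number of bounded covariates, that is uniform over all weighted grids in a compact subset of $(0,1)$. Theorem 1 replaces the necessity assumption by an interior condition on the true coefficients. It removes the spacing condition and bounds the effect of the constraints at the sharp rate $\log n/n$. Theorem 2 allows polyhedral constraints to bind in the limit. Theorem 3 gives the corresponding oracle property.

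The main tools are two stability bounds for vector-valued isotonic regression. Scalar isotonic regression is a contraction in the maximum norm (Robertson, Wright and Dykstra 1988), but the min–max formula behind this fact is not available for the vector version of Sasabuchi, Inutsuka and Kulatunga (1983). We prove maximum-norm bounds whose constants depend on neither the number of points nor their weights. To our knowledge, these bounds are new.

A small example shows what binding constraints can do. Let $Y=x+\epsilon$ with $x\in[0,1]$ and normal errors, and fit the levels $0.1$ and $0.9$ with equal weights and kernel constraints. If $Z_1,Z_2$ are the normal limits of the individual slope estimates, the lower SNQR slope has the limit $\min\{Z_1,(Z_1+Z_2)/2\}$. This limit is not normal, and its mean square is $7/9$ of that of $Z_1$.

Section 2 puts the estimators in a common form. Section 3 states the results, Section 4 works out three examples, and Section 5 discusses limitations. The appendix contains the proofs.

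## 2. Methodology

Let $Y_1,Y_2,\ldots$ be independent, with non-random covariates $x_i$ in a bounded set $\mathcal X\subset\mathbb R^d$. Put $z_i=(1,x_i^{\mathrm T})^{\mathrm T}$, $\bar z=n^{-1}\sum_{i\le n}z_i$ and $p=d+1$, where $d$ is fixed. Let $T\subset(0,1)$ be compact, for instance a finite set or an interval. For $\tau\in T$, we assume that the $\tau$th quantile of $Y_i$ is
$$\xi_i(\tau)=z_i^{\mathrm T}\theta(\tau),\qquad \theta(\tau)=(\beta_0(\tau),\ldots,\beta_d(\tau))^{\mathrm T}.$$
With $\rho_\tau(r)=r\{\tau-I(r<0)\}$, the individual estimate $\tilde\theta(\tau)$ is any minimiser of
$$L_\tau(v)=n^{-1}\sum_{i=1}^n\rho_\tau(Y_i-z_i^{\mathrm T}v).$$

A *grid* consists of any finite number of levels $\tau_1<\cdots<\tau_K$ in $T$ and positive weights $W_1,\ldots,W_K$ with sum one. We write $|\cdot|$ for the Euclidean and operator norms. For a sequence $b=(b_1,\ldots,b_K)$, put $\Delta b_k=b_{k+1}-b_k$ and $\|b\|=\max_k|b_k|$. A function on $T$ is identified with its sequence of values on the grid.

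### 2.1. *Constraints as cones*

Given a closed convex cone $C\subset\mathbb R^p$, the SNQR estimate $\hat\theta$ is any solution of
$$\min_b\ \sum_{k=1}^KW_kL_{\tau_k}(b_k)\quad\text{subject to}\quad\Delta b_k\in C,\quad k=1,\ldots,K-1.\tag{1}$$

Liu and Wu (2011) write the $k$th fit as $w_{k0}+\sum_iw_{ki}(x_i^{\mathrm T}x+c_{\mathcal X})$, where $c_{\mathcal X}=-\min(0,\inf_{x,x'\in\mathcal X}x^{\mathrm T}x')$. They require each coefficient to be non-decreasing in $k$. For a design of full rank, this is problem (1) with the *kernel cone*
$$C_n=\operatorname{cone}\{(1,0),\,(c_{\mathcal X},x_1),\ldots,(c_{\mathcal X},x_n)\}.$$
Their parametric version has $C=[0,\infty)^p$. The exact constraints of Bondell et al. (2010) give
$$C_{\mathcal X}=\{v:(1,x^{\mathrm T})v\ge0\text{ for all }x\in\mathcal X\}.$$
The constraints of Takeuchi et al. (2006) give the same cone with $\mathcal X$ replaced by $\{x_1,\ldots,x_n\}$.

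### 2.2. *Variable selection*

The sparse SNQR of Liu and Wu (2011) solves
$$\min_b\ \sum_{k=1}^KW_kL_{\tau_k}(b_k)+\sum_{j=1}^dp_\lambda\Big(\max_k|b_{kj}|\Big)\quad\text{subject to}\quad\Delta b_k\in C.\tag{2}$$
We take $p_\lambda$ to be the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). It equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$, where $a>2$.

## 3. Theoretical properties

We use the following conditions.

*Condition A:* Each $Y_i$ has a density $f_i$. The values $f_i(\xi_i(\tau))$ are bounded away from $0$ and $\infty$, and $f_i(\xi_i(\tau)+h)-f_i(\xi_i(\tau))\to0$ as $h\to0$, both uniformly in $i$ and $\tau\in T$.

*Condition B:* We have $n^{-1}\sum_iz_iz_i^{\mathrm T}\to\Sigma_0$, which is positive definite, and $n^{-1}\sum_if_i(\xi_i(\tau))z_iz_i^{\mathrm T}\to J(\tau)$ uniformly on $T$, where $J$ is Lipschitz.

For finite $T$ these are the conditions of Liu and Wu (2011), with continuity of the densities taken uniformly in $i$.

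Put $\ell_n=\log n/n$, $J_k=J(\tau_k)$ and $|v|_J^2=v^{\mathrm T}Jv$. On a given grid, define
$$|b|_W^2=\sum_kW_k|b_k|_{J_k}^2,\qquad \Pi_Cy=\arg\min\{|b-y|_W:\ \Delta b_k\in C\text{ for all }k\}.$$
Thus $\Pi_C$ is isotonic regression for the order induced by $C$. Finally, let
$$G_n=\sqrt n(\tilde\theta-\theta),\qquad G(\tau)=J(\tau)^{-1}\Sigma_0^{1/2}\mathbb B(\tau),$$
where $\mathbb B$ is a vector of $p$ independent Brownian bridges. Probabilities involving suprema over grids are outer probabilities where necessary.

### 3.1. *Asymptotic normality on arbitrary grids*

We begin with the individual estimates. The weak convergence below is classical (Gutenbrunner and Jurečková 1992). The two local bounds follow from standard empirical process arguments.

**Lemma 1** *Under Conditions A and B, $\theta$ is Lipschitz and $G_n$ converges weakly to $G$ in the supremum norm on $T$. For each $\varepsilon>0$ there are $\delta,M>0$ such that, with probability tending to one:*

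(a) *for all $\tau\in T$, all $v$ with $|v-\tilde\theta(\tau)|\le\delta$ and all subgradients $g\in\partial L_\tau(v)$,*
$$|v-\tilde\theta(\tau)-J(\tau)^{-1}g|\le\varepsilon|v-\tilde\theta(\tau)|+M\ell_n;$$

(b) *$\tilde\theta-\theta$ is within $M\ell_n$ of an $\varepsilon$-Lipschitz function, uniformly on $T$.*

Call a cone $C$ *$\kappa$-pointed* if some unit vector $\nu$ satisfies $\nu^{\mathrm T}v\ge\kappa|v|$ on $C$. All cones of Section 2.1 have this property for a fixed $\kappa>0$ and all large $n$. This is clear for the orthant. On the other cones $z_i^{\mathrm T}v\ge0$ for every $i\le n$, so
$$\bar z^{\mathrm T}v\ge\frac{n^{-1}\sum_i(z_i^{\mathrm T}v)^2}{|v|\max_i|z_i|},$$
and we may take $\nu=\bar z/|\bar z|$.

Our first stability bound concerns perturbations of a strictly feasible sequence.

**Proposition 1** *Assume Conditions A and B and let $\kappa>0$. There is a constant $A$ such that the following holds for every grid and every $\kappa$-pointed closed convex cone $C$. If $C$ contains the ball with centre $\Delta\bar b_k$ and radius $\kappa|\Delta\bar b_k|$ for each $k$, then*
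$$\|\Pi_C(\bar b+y)-\bar b\|\le A\|y\|\quad\text{for all }y.\tag{3}$$

Let $\mathcal C_\kappa$ be the class of $\kappa$-pointed closed convex cones that satisfy the interior condition
$$\theta(\tau')-\theta(\tau)+\kappa(\tau'-\tau)v\in C\quad\text{for all }\tau<\tau'\text{ in }T\text{ and }|v|\le1.\tag{4}$$

**Theorem 1** *Assume Conditions A and B and let $\kappa>0$. There is a constant $M$ such that, with probability tending to one,*
$$\max_{1\le k\le K}|\hat\theta_k-\tilde\theta(\tau_k)|\le M\,\frac{\log n}{n}\tag{5}$$
*simultaneously for all grids, all $C\in\mathcal C_\kappa$ and all solutions of (1). In particular, along any sequence of such cones, grids and indices with $\tau_{k_n}\to\tau$,*
$$\sqrt n\{\hat\theta_{k_n}-\theta(\tau_{k_n})\}\longrightarrow N\big(0,\ \tau(1-\tau)J(\tau)^{-1}\Sigma_0J(\tau)^{-1}\big).$$

To recover Theorem 1 of Liu and Wu (2011), take $T$ finite and $C=C_{\mathcal X}$. Condition (4) then says that the gaps between the true quantile functions are bounded away from zero on $\mathcal X$, which is the starting point of their proof. For an interval $T$ and $C=C_{\mathcal X}$, condition (4) holds if the linear model is valid throughout $\mathcal X$ with a bounded conditional density. The spacing condition of Bondell et al. (2010) is therefore unnecessary under Conditions A and B.

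Since (5) is simultaneous, the levels, weights and cone may be chosen from the data. Example 2 shows that the rate is sharp. For fixed levels, the interior condition cannot be weakened either.

**Corollary 1** *Assume Conditions A and B with $T=\{\tau_1,\ldots,\tau_K\}$ fixed. Use these levels, any weights and the kernel cone $C_n$. Then $\sqrt n(\hat\theta-\theta)$ converges in distribution to $(G(\tau_1),\ldots,G(\tau_K))$ if and only if every $\Delta\theta_k$ is an interior point of $\bigcup_nC_n$.*

### 3.2. *Limit distribution under binding constraints*

We now allow the true increments to lie on the boundary of a fixed polyhedral cone
$$C=\{v:\nu_j^{\mathrm T}v\ge0,\ j=1,\ldots,m\}.\tag{6}$$
This covers the orthant, and $C_{\mathcal X}$ for a polytope $\mathcal X$. It covers the kernel cone whenever that cone is eventually constant, for example when the covariates take finitely many values.

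**Proposition 2** *Assume Conditions A and B. For each polyhedral cone $C$ there is a constant $A$ such that, on every grid,*
$$\|\Pi_Cy-\Pi_Cy'\|\le A\|y-y'\|\quad\text{for all }y,y'.$$

Both propositions are deterministic. They use only that the matrices $J_k$ have bounded total variation and eigenvalues bounded away from $0$ and $\infty$.

**Theorem 2** *Assume Conditions A and B. Let the fixed cone (6) contain $\theta(\tau')-\theta(\tau)$ for all $\tau<\tau'$ in $T$. The following bounds hold uniformly over all grids and all solutions of (1).*

(i) *We have $\|\hat\theta-\theta\|=O_p(n^{-1/2})$ and $\|\hat\theta-\Pi_C\tilde\theta\|=o_p(n^{-1/2})$.*

(ii) *Suppose also that, for some $\kappa>0$, each function $\nu_j^{\mathrm T}\theta$ either is constant on $T$ or satisfies $\nu_j^{\mathrm T}\{\theta(\tau')-\theta(\tau)\}\ge\kappa(\tau'-\tau)$ for all $\tau<\tau'$. Let $D$ be the cone obtained from (6) by keeping only the constraints of the first kind. Then*
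$$\|\sqrt n(\hat\theta-\theta)-\Pi_DG_n\|=o_p(1).$$
*Along any non-random sequence of grids, the bounded Lipschitz distance, for the norm $\|\cdot\|$, between the laws of $\sqrt n(\hat\theta-\theta)$ and $\Pi_DG$ tends to zero. If $D\ne\mathbb R^p$, then on every grid with $K\ge2$,*
$$E|\Pi_DG|_W^2<E|G|_W^2.\tag{7}$$

Liu and Wu (2011) observed in simulations that joint fitting can improve accuracy, although their limit law equals that of individual QR. Theorem 1 shows that there is no first-order gain under (4), however many levels are used. Inequality (7) shows that constraints that bind in the limit do give such a gain on each fixed grid.

### 3.3. *Oracle properties on fine grids*

Let $\mathcal A$ be the set of $j\ge1$ for which $\beta_j$ does not vanish identically on $T$. Let $\mathcal E$ be the subspace of vectors whose slope coordinates outside $\mathcal A$ are zero. An *oracle estimate* $\hat\theta^o$ solves (1) under the extra restriction $b_k\in\mathcal E$. It is the SNQR estimate of the true submodel, with cone $C\cap\mathcal E$. The submodel inherits the assumptions of Theorem 1 or Theorem 2, so those theorems describe $\hat\theta^o$.

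**Theorem 3** *Assume Conditions A and B and $\sqrt n\lambda\to\infty$. Consider grids with $\max_k|\beta_j(\tau_k)|\ge(a+1)\lambda$ for all $j\in\mathcal A$. Suppose that either*

(i) *$C$ is a fixed polyhedral cone containing all true increments, or*

(ii) *$C\in\mathcal C_\kappa$ for a fixed $\kappa>0$, and $\min_k\Delta\tau_k\ge n^{-3/2}\log^2n$.*

*Then, with probability tending to one, simultaneously over these grids and cones, every oracle estimate is a local minimiser of (2).*

For a fixed set of levels $T$, the signal condition follows from $\lambda\to0$ and the spacing condition holds for large $n$. Theorem 3 thus extends the SCAD case of Liu and Wu (2011, Theorem 3).

## 4. Examples

In Examples 1 and 3 we use the location model $Y_i=x_i^{\mathrm T}\beta+\epsilon_i$ with i.i.d. errors, and we assume Conditions A and B. All true increments are then positive multiples of $(1,0)$. Also $J(\tau)=\varphi(\tau)\Sigma_0$, where $\varphi(\tau)$ is the error density at its $\tau$th quantile.

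**Example 1** (*Constraints that are not necessary*) Let $\mathcal X=[-1,1]^d$ with $d\ge2$. Then $c_{\mathcal X}=d$ and
$$C_n\subset\Big\{v:d\max_{j\ge1}|v_j|\le v_0\Big\}\subsetneq\Big\{v:\sum_{j\ge1}|v_j|\le v_0\Big\}=C_{\mathcal X}.$$
The necessity assumption of Liu and Wu (2011) therefore fails for every design. Suppose, however, that $0$ is interior to the convex hull of $x_1,\ldots,x_{n_0}$ for some $n_0$. Then a fixed ball about $(1,0)$ lies in $C_n$ for all $n\ge n_0$. Hence (4) holds, and Theorem 1 applies on every grid.

**Example 2** (*Sharpness of the rate*) Let $\mathcal X=[-2,2]$, $x_i=(-1)^i$ and $T=[1/4,3/4]$, and let the $Y_i$ be uniform on $(0,1)$. Use the levels $T\cap n^{-1}\mathbb Z$ and any weights. The kernel cone is $\{v:4|v_1|\le v_0\}$, which belongs to some $\mathcal C_\kappa$. Write $q^\pm=v_0\pm v_1$ for the fitted values at $x=\pm1$. The constraints force $q^+-2q^-$ to be non-increasing in the level.

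The individual fits $\tilde q^\pm$ are sample quantiles of two independent uniform samples, of sizes $n_\pm\sim n/2$. Consider the spacings between the $j$th and $(j+1)$th order statistics of the first sample, for $j/n_+\in[1/3,2/3]$. By the exponential representation of uniform spacings, the largest of them is $\{2+o_p(1)\}\ell_n$. For the maximising $j$, choose levels $\tau<j/n_+<\tau'$ with $\tau'-\tau\le2/n$.

Between these levels, $\tilde q^+$ rises by at least that spacing. Meanwhile $\tilde q^-$ rises by at most a bounded number of spacings, at positions independent of its own sample, and hence by $O_p(1/n)$. The linear form $q^+-2q^-$ has norm $\sqrt{10}$, so
$$2\sqrt{10}\,\|\hat\theta-\tilde\theta\|\ge\{2-o_p(1)\}\ell_n.$$
Thus $\|\hat\theta-\tilde\theta\|\ge\ell_n/4$ with probability tending to one.

**Example 3** (*Binding slope constraints*) Let $C=[0,\infty)^p$, and suppose that the limiting covariance matrix of the covariates is $\operatorname{diag}(s_1^2,\ldots,s_d^2)$. Theorem 2(ii) applies with $D=\mathbb R\times[0,\infty)^d$. After minimising over the free intercepts, $\Pi_D$ separates into scalar isotonic regressions with weights $W_k\varphi(\tau_k)$. The $j$th slope of $\Pi_DG$ at level $\tau_k$ is therefore
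$$\frac1{s_j}\max_{s\le k}\min_{t\ge k}\frac{\sum_{l=s}^tW_lB_j(\tau_l)}{\sum_{l=s}^tW_l\varphi(\tau_l)},$$
where the $B_j$ are independent Brownian bridges.

For $d=1$ and $\mathcal X=[0,1]$, the kernel cone is the orthant, and we obtain the example of Section 1. There $Z_1$ and $Z_2$ have a common variance $\sigma^2$ and correlation $1/9$. The limit is $(Z_1+Z_2)/2-(Z_2-Z_1)_+/2$. Its two terms are independent, so its mean square is $5\sigma^2/9+2\sigma^2/9=7\sigma^2/9$.

## 5. Discussion

We have described linear SNQR without requiring its constraints to be inactive. Under the interior condition, the constraints move the estimate by at most order $\log n/n$. When polyhedral constraints bind, they act as an isotonic projection at the root-$n$ scale. Neither statement restricts the number, spacing or weights of the levels in $T$.

Some cases remain open. Theorem 2 does not cover a kernel cone that keeps changing with $n$ while the true increments stay on its boundary. Our constants depend on the dimension, and the levels must stay away from $0$ and $1$. As in Liu and Wu (2011), the oracle result concerns a local minimiser, and nonlinear SNQR is not treated.

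## References

Ando, T., Hoshino, T., and Tsay, R. (2026), 'Quantile Vector Autoregression without Crossing', arXiv:2601.04663.

Ando, T., and Li, K.-C. (2025), 'Simplex Quantile Regression without Crossing', *Annals of Statistics*, 53.

Bondell, H.D., Reich, B.J., and Wang, H. (2010), 'Noncrossing Quantile Regression Curve Estimation', *Biometrika*, 97, 825–838.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2010), 'Quantile and Probability Curves without Crossing', *Econometrica*, 78, 1093–1125.

Cui, Y., Sun, Y., and Zhou, Z. (in press), 'Inference for Non-stationary Time Series Quantile Regression with Inequality Constraints', *Statistica Sinica*, doi:10.5705/ss.202025.0108.

Dupuis, P., and Ishii, H. (1991), 'On Lipschitz Continuity of the Solution Mapping to the Skorokhod Problem, with Applications', *Stochastics*, 35, 31–62.

Fan, J., and Li, R. (2001), 'Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties', *Journal of the American Statistical Association*, 96, 1348–1360.

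Geyer, C.J. (1994), 'On the Asymptotics of Constrained M-Estimation', *Annals of Statistics*, 22, 1993–2010.

Güntürk, C.S., and Thao, N.T. (2019), 'Unrestricted Iterations of Relaxed Projections in Hilbert Space: Regularity, Absolute Convergence, and Statistics of Displacements', arXiv preprint.

Gutenbrunner, C., and Jurečková, J. (1992), 'Regression Rank Scores and Regression Quantiles', *Annals of Statistics*, 20, 305–330.

Hoffman, A.J. (1952), 'On Approximate Solutions of Systems of Linear Inequalities', *Journal of Research of the National Bureau of Standards*, 49, 263–265.

Koenker, R., and Bassett, G. (1978), 'Regression Quantiles', *Econometrica*, 46, 33–50.

Liu, Y., and Wu, Y. (2011), 'Simultaneous Multiple Non-crossing Quantile Regression Estimation Using Kernel Constraints', *Journal of Nonparametric Statistics*, 23, 415–437.

Neocleous, T., and Portnoy, S. (2008), 'On Monotonicity of Regression Quantile Functions', *Statistics and Probability Letters*, 78, 1226–1229.

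Parker, T. (2019), 'Asymptotic Inference for the Constrained Quantile Regression Process', *Journal of Econometrics*, 213, 174–189.

Robertson, T., Wright, F.T., and Dykstra, R.L. (1988), *Order Restricted Statistical Inference*, New York: Wiley.

Rockafellar, R.T. (1970), *Convex Analysis*, Princeton: Princeton University Press.

Sasabuchi, S., Inutsuka, M., and Kulatunga, D.D.S. (1983), 'A Multivariate Version of Isotonic Regression', *Biometrika*, 70, 465–472.

Shorack, G.R., and Wellner, J.A. (1986), *Empirical Processes with Applications to Statistics*, New York: Wiley.

Takeuchi, I., Le, Q.V., Sears, T.D., and Smola, A.J. (2006), 'Nonparametric Quantile Estimation', *Journal of Machine Learning Research*, 7, 1231–1264.

Tanaka, H. (1979), 'Stochastic Differential Equations with Reflecting Boundary Condition in Convex Regions', *Hiroshima Mathematical Journal*, 9, 163–177.

Westling, T., van der Laan, M.J., and Carone, M. (2020), 'Correcting an Estimator of a Multivariate Monotone Function with Isotonic Regression', *Electronic Journal of Statistics*, 14, 3032–3069.

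## Appendix

The letters $A$ and $c$ denote positive constants that may change from line to line. They may depend on the model, on $\kappa$ and on a fixed polyhedral cone, but not on $n$, the grid or $\varepsilon$. The constant $M$ may also depend on $\varepsilon$.

We first record the optimality conditions. Given vectors $g_k$, put $\mu_0=0$ and $\mu_k=-\sum_{j\le k}W_jg_j$. Summation by parts gives
$$\sum_kW_kg_k^{\mathrm T}w_k=\sum_{k<K}\mu_k^{\mathrm T}\Delta w_k-\mu_K^{\mathrm T}w_K.\tag{A1}$$
Let the $\phi_k$ be finite convex functions. A feasible $b$ minimises $\sum_kW_k\phi_k(b_k)$ under the constraints of (1) if and only if there are $g_k\in\partial\phi_k(b_k)$ with $\sum_kW_kg_k^{\mathrm T}(b'_k-b_k)\ge0$ for all feasible $b'$. By (A1), this means
$$\mu_K=0,\qquad\mu_k\in C^*,\qquad\mu_k^{\mathrm T}\Delta b_k=0\quad(1\le k<K),\tag{A2}$$
where $C^*=\{\mu:\mu^{\mathrm T}v\ge0\text{ for all }v\in C\}$. Applying the criterion to a quadratic objective shows that (A2) implies $b=\Pi_Cy$ with $y_k=b_k-J_k^{-1}g_k$.

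By Conditions A and B, there are $\eta_k\ge0$ such that
$$e^{-\eta_k}J_k\preceq J_{k+1}\preceq e^{\eta_k}J_k,\qquad\sum_k\eta_k\le A.\tag{A3}$$

**Proof of Lemma 1** By Condition A, the $f_i$ lie between two positive constants on neighbourhoods of fixed radius about the points $\xi_i(\tau)$. Hence $|z_i^{\mathrm T}\{\theta(\tau')-\theta(\tau)\}|\le A|\tau'-\tau|$ for all $i$ when $|\tau'-\tau|$ is small. Since $\Sigma_0$ is positive definite and $T$ is compact, $\theta$ is Lipschitz.

We may take $\varepsilon$ small. Put $S(v)=n^{-1}\sum_iz_iI(Y_i\le z_i^{\mathrm T}v)$ and $\bar S(v)=ES(v)$. For small $\delta$ and large $n$,
$$|\bar S(v)-\bar S(v')-J(\tau)(v-v')|\le\varepsilon|v-v'|\tag{A4}$$
whenever $v$ and $v'$ are within $3\delta$ of $\theta(\tau)$.

These neighbourhoods together contain $O(n^p)$ points of the lattice $n^{-1}\mathbb Z^p$. For two lattice points in one neighbourhood, each coordinate of $n\{S(v)-S(v')\}$ is a sum of independent bounded variables with total variance at most $An|v-v'|$. For one such lattice point, the number of $i$ with $|Y_i-z_i^{\mathrm T}v|\le\sqrt p\,|z_i|/n$ has bounded mean. By Bernstein's inequality and a union bound, with probability tending to one all these counts are at most $A\log n$, and all these pairs satisfy
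$$|(S-\bar S)(v)-(S-\bar S)(v')|\le A\big(\sqrt{\ell_n|v-v'|}+\ell_n\big).$$
On this event, rounding to the lattice changes $S$ by at most $A\ell_n$. Therefore
$$|S(v)-S(v')-J(\tau)(v-v')|\le2\varepsilon|v-v'|+M\ell_n\tag{A5}$$
for all $\tau\in T$ and all $v,v'$ within $2\delta$ of $\theta(\tau)$.

Almost surely, no $v$ fits more than $p$ observations exactly. Thus every $g\in\partial L_\tau(v)$ equals $S(v)-\tau\bar z+O(1/n)$, uniformly. Let
$$R(\tau)=\tau\bar z-S(\theta(\tau))=n^{-1}\sum_iz_i\{\tau-I(F_i(Y_i)\le\tau)\},$$
where $F_i$ is the distribution function of $Y_i$. A weighted uniform empirical process with bounded weights is asymptotically tight in the supremum norm (Shorack and Wellner 1986, Chapter 3). Together with the Lindeberg theorem, this shows that $\sqrt nR$ converges weakly to $\Sigma_0^{1/2}\mathbb B$.

By (A5), for $|v-\theta(\tau)|\le\delta$,
$$|g+R(\tau)-J(\tau)\{v-\theta(\tau)\}|\le2\varepsilon|v-\theta(\tau)|+M\ell_n.$$
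With probability tending to one, it follows that $g^{\mathrm T}\{v-\theta(\tau)\}>0$ whenever $|v-\theta(\tau)|=\delta$. By convexity, all minimisers of $L_\tau$ lie inside this sphere. Write $e=\tilde\theta-\theta$. Taking $g=0$ gives $\sup_T|e|=O_p(n^{-1/2})$. As $\varepsilon$ is arbitrary, it also gives $\sup_T|e-J^{-1}R|=o_p(n^{-1/2})$. This proves the weak convergence.

We have $S(\tilde\theta(\tau))=\tau\bar z+O(1/n)$. Part (a) follows from (A5) with $v'=\tilde\theta(\tau)$, after rescaling $\varepsilon$.

For (b), note that $\bar S(\theta(\tau))=\tau\bar z$. If $|\theta(\tau')-\theta(\tau)|\le\delta$, apply (A5) to $\tilde\theta(\tau'),\tilde\theta(\tau)$ and (A4) to $\theta(\tau'),\theta(\tau)$. Subtracting gives
$$|J(\tau)\{e(\tau')-e(\tau)\}|\le2\varepsilon|e(\tau')-e(\tau)|+3\varepsilon|\theta(\tau')-\theta(\tau)|+M\ell_n.$$
Hence $|e(\tau')-e(\tau)|\le A\varepsilon|\tau'-\tau|+M\ell_n$. For the remaining pairs, $|\tau'-\tau|$ is bounded below, and the same inequality follows from $\sup_T|e|=o_p(1)$. The function $\inf_{\tau'\in T}\{e_j(\tau')+A\varepsilon|\tau-\tau'|\}$ is then $A\varepsilon$-Lipschitz and within $M\ell_n$ of the coordinate $e_j$. Rescaling $\varepsilon$ proves (b). ■

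**Proof of Proposition 1** We bound the variation of the error over each stretch on which the error is large. Using an interior ball to control variation is an idea from the theory of reflected paths (Tanaka 1979).

By homogeneity, assume $\|y\|\le1$. Put $b=\Pi_C(\bar b+y)$ and $u=b-\bar b$. Then (A2) holds with
$$\mu_k-\mu_{k-1}=W_kJ_k(y_k-u_k).$$
These conditions split into two systems of the same form at any interior index with $\mu_k=0$. We may thus assume $\mu_k\ne0$ for $0<k<K$. If $K=1$ then $u=y$, so let $K\ge2$.

Take $0<\varepsilon\le1/2$, to be chosen later, and put $\gamma=\sqrt{1-\varepsilon^2}$. Choose $R=A/\varepsilon$ so that $|u_k|>R$ implies $|y_k|_{J_k}\le\varepsilon|u_k|_{J_k}$. For $\mu\ne0$, let
$$h_k(\mu,v)=-\mu^{\mathrm T}v/|\mu|_{J_k^{-1}},$$
and let $H_k(\mu,v)$ be the point of $[-\gamma|v|_{J_k},\gamma|v|_{J_k}]$ nearest to $h_k(\mu,v)$. We examine how $H$ changes with each of its three arguments. When only one matrix is involved, the substitution $v\mapsto J_k^{1/2}v$, $\mu\mapsto J_k^{-1/2}\mu$ lets us compute with $J_k=I$.

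*Changing $\mu$.* If $|u_k|>R$, then
$$\begin{aligned}H_k(\mu_k,u_k)&\ge H_k(\mu_{k-1},u_k)&&\text{if }1<k<K,\\ H_1(\mu_1,u_1)&=\gamma|u_1|_{J_1}&&\text{if }k=1,\\ H_K(\mu_{K-1},u_K)&=-\gamma|u_K|_{J_K}&&\text{if }k=K.\end{aligned}\tag{A6}$$
Indeed, with $J_k=I$, the ratio $H_k(\mu,u_k)/|u_k|$ is the cosine of the angle between $\mu$ and $-u_k$, truncated to $[-\gamma,\gamma]$. The vector $\mu_k-\mu_{k-1}=W_k(y_k-u_k)$ has cosine at least $\gamma$. Since $\mu_0=\mu_K=0$, this gives the last two lines.

For $0\le t\le\gamma$, the convex cone $\{\mu:-\mu^{\mathrm T}u_k\ge t|\mu||u_k|\}$ contains $\mu_k-\mu_{k-1}$. It therefore contains $\mu_k$ if it contains $\mu_{k-1}$, and it contains $-\mu_{k-1}$ if it contains $-\mu_k$. Let $c_0$ and $c_1$ be the truncated cosines of $\mu_{k-1}$ and $\mu_k$. We obtain $c_0\le c_1$ when $c_0\ge0$ and when $c_1\le0$. In the remaining case $c_0<0<c_1$. This proves (A6).

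*Changing $v$.* For $1\le k<K$,
$$H_k(\mu_k,u_{k+1})-H_k(\mu_k,u_k)\ge c|\Delta\bar b_k|-A\varepsilon|\Delta u_k|.\tag{A7}$$
To see this, note that (A2) and the ball condition give
$$-\mu_k^{\mathrm T}\Delta u_k=\mu_k^{\mathrm T}\Delta\bar b_k\ge\kappa|\mu_k||\Delta\bar b_k|.$$
So $h_k$ increases by at least $c|\Delta\bar b_k|$. With $J_k=I$, the continuous function $v\mapsto H_k-h_k$ vanishes where $|h_k|\le\gamma|v|$. Elsewhere its gradient has squared norm $1+\gamma^2-2\gamma|h_k|/|v|\le\varepsilon^2$. It is thus $\varepsilon$-Lipschitz, and (A7) follows.

*Changing $k$.* The sign of $H_k(\mu,v)$ does not depend on $k$, and its modulus is $\min(|h_k|,\gamma|v|_{J_k})$. By (A3),
$$H_{k+1}(\mu_k,u_{k+1})=q_kH_k(\mu_k,u_{k+1})\quad\text{for some }q_k\in[e^{-\eta_k},e^{\eta_k}].\tag{A8}$$

Now suppose $|u_l|>R$. Let $s$ be the last index before $l$ with $|u_s|\le R$, or $s=1$ if there is none. Let $t$ be the first index after $l$ with $|u_t|\le R$, or $t=K$ if there is none. Then $s<t$. In every case, using (A6) at an endpoint where the error exceeds $R$,
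$$H_s(\mu_s,u_s)\ge c|u_s|-AR,\qquad H_t(\mu_{t-1},u_t)\le-c|u_t|+AR.$$
Put $\pi_s=1$ and $\pi_{k+1}=\pi_k/q_k$, so that $c\le\pi_k\le A$. Multiply (A7) by $\pi_k$ and sum over $s\le k<t$. By (A6) and (A8),
$$\pi_tH_t(\mu_{t-1},u_t)-H_s(\mu_s,u_s)\ge c\sum|\Delta\bar b_k|-A\varepsilon\sum|\Delta u_k|,$$
where all sums now run over $s\le k<t$. Hence
$$X:=|u_s|+|u_t|+\sum|\Delta\bar b_k|\le AR+A\varepsilon\sum|\Delta u_k|.$$
Pointedness gives $\kappa\sum|\Delta b_k|\le\nu^{\mathrm T}(b_t-b_s)\le X$, so $\sum|\Delta u_k|\le(1+\kappa^{-1})X$. Choose $\varepsilon$ with $A\varepsilon(1+\kappa^{-1})\le1/2$. Then $X\le2AR$, and $|u_l|\le|u_s|+\sum|\Delta u_k|$ is bounded by a constant. ■

The next lemma transfers a bound for $\Pi_C$ to the check loss.

**Lemma A1** *Suppose that $\bar b$ satisfies (3), and that the bound in Lemma 1(a) holds with $\varepsilon=1/(2A)$. If*
$$\omega:=2(A+1)\|\bar b-\tilde\theta\|+2AM\ell_n<\delta,$$
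*then every solution of (1) satisfies $\|\hat\theta-\tilde\theta\|\le\omega$.*

**Proof** For $0\le s\le1$, replace $L_{\tau_k}(v)$ in (1) by $(1-s)L_{\tau_k}(v)+(s/2)|v-\tilde\theta_k|^2_{J_k}$. By (A2), any solution $b$ satisfies
$$b=\Pi_C\{\tilde\theta+(1-s)r\},\qquad r_k=b_k-\tilde\theta_k-J_k^{-1}g_k,\tag{A9}$$
for some $g_k\in\partial L_{\tau_k}(b_k)$. If $\|b-\tilde\theta\|\le\delta$, then (3) and Lemma 1(a) give
$$\|b-\tilde\theta\|\le(A+1)\|\bar b-\tilde\theta\|+\tfrac12\|b-\tilde\theta\|+AM\ell_n.$$
So no solution, for any $s$, has its distance from $\tilde\theta$ in $(\omega,\delta]$.

For $s>0$, strong convexity makes the solution unique and continuous in $s$. At $s=1$ it is $\Pi_C\tilde\theta$, which is within $\omega$ of $\tilde\theta$. It therefore stays within $\omega$ for all $s>0$. A limit point as $s\downarrow0$ is a solution of (1) within $\omega$. Since the solution set of (1) is convex, all solutions are within $\omega$. ■

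**Proof of Theorem 1** By Lemma 1(b), with probability tending to one there is a $(\kappa/2)$-Lipschitz function $w$ such that $\bar b=\theta+w$ is within $M\ell_n$ of $\tilde\theta$ on $T$. By (4), every $C\in\mathcal C_\kappa$ contains the ball with centre $\Delta\bar b_k$ and radius $\kappa\Delta\tau_k/2$. Since $\theta$ is Lipschitz, this radius is at least $c|\Delta\bar b_k|$.

Proposition 1 gives (3) with one constant for all grids and cones, and Lemma A1 gives (5). The events used depend on neither the grid nor the cone. The normal limit follows from Lemma 1 and $\sqrt n\ell_n\to0$. ■

**Proof of Corollary 1** Suppose that each $\Delta\theta_k$ is interior to $\bigcup_nC_n$. The cones increase, so the vertices of a small simplex around each $\Delta\theta_k$ belong to $C_n$ for all large $n$. Then $C_n\in\mathcal C_\kappa$ for a fixed $\kappa$, and Theorem 1 applies.

Otherwise, separation gives an index $k$ and a vector $v\ne0$ with $v^{\mathrm T}(\Delta\hat\theta_k-\Delta\theta_k)\ge0$ for all $n$. This is incompatible with the stated limit, because $v^{\mathrm T}\{G(\tau_{k+1})-G(\tau_k)\}$ is a non-degenerate centred normal variable. ■

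Proposition 2 requires a fact about subspaces. For a finite family $\mathcal V$ of subspaces of $\mathbb R^p$, there is a constant $\chi$ such that every non-empty subfamily $\mathcal V'$ satisfies
$$\operatorname{dist}\Big(x,\bigcap_{V\in\mathcal V'}V\Big)\le\chi\max_{V\in\mathcal V'}\operatorname{dist}(x,V).\tag{A10}$$
This holds because the two sides are seminorms with the same kernel. Write $P_V$ for the orthogonal projection onto $V$.

The next lemma restates the known fact that successive projections trace a path of bounded length (Güntürk and Thao 2019). We include a proof to track the constant. Norms adapted to a family of projections also underlie the work of Dupuis and Ishii (1991) on the Skorokhod problem.

**Lemma A2** *There is a seminorm $\Phi$ with $\Phi(x)\le A_0|x|$ and*
$$\Phi(x)\ge\Phi(P_Vx)+|x-P_Vx|\quad\text{for all }x\text{ and all }V\in\mathcal V.$$
*The constant $A_0$ depends only on $\chi$ and the size of $\mathcal V$.*

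**Proof** Let $\Phi(x)$ be the supremum of the lengths $\sum_{j=1}^N|x_j-x_{j-1}|$ over all finite sequences with $x_0=x$, $x_j=P_{V_j}x_{j-1}$ and $V_j\in\mathcal V$. Only the upper bound needs proof. We show by induction that a sequence using at most $q$ distinct subspaces has length at most $a_q(|x_0|^2-|x_N|^2)^{1/2}$, where $a_0=0$.

Suppose that exactly $q$ subspaces occur. Subtracting from each $x_j$ the projection of $x_0$ onto their intersection changes neither side. So assume that all $x_j$ are orthogonal to this intersection. Cut the sequence into successive shortest stretches that use all $q$ subspaces, followed by a remainder that uses fewer.

Let the $i$th stretch have length $l_i$, initial norm $r_i$ and final norm $r_{i+1}$. Put $\alpha=a_{q-1}+1$. Applying the induction hypothesis to all steps but the last, and Pythagoras' theorem to the last, gives $l_i^2\le\alpha^2(r_i^2-r_{i+1}^2)$. The stretch visits all $q$ subspaces, so $r_i\le\chi l_i$ by (A10). Hence $l_i\le2\alpha^2\chi(r_i-r_{i+1})$, and
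$$\sum_il_i\le2\alpha^2\chi r_1\le2\alpha^2\chi^2l_1\le2\alpha^3\chi^2(|x_0|^2-|x_N|^2)^{1/2}.$$
Adding the remainder, we may take $a_q=2\alpha^3\chi^2+a_{q-1}$. ■

**Proof of Proposition 2** The proof does not use the normalisation of the weights. Let $\mathcal V$ consist of $\mathbb R^p$, the spans of all subsets of $\{\nu_1,\ldots,\nu_m\}$, including $\{0\}$, and all their intersections.

*Step 1: reduction to a linear problem.* Let $b=\Pi_Cy$, and let $V_k$ be the span of those $\nu_j$ with $\nu_j^{\mathrm T}\Delta b_k=0$. The multipliers in (A2) lie in $V_k$. By (A1), $b$ is the $|\cdot|_W$-orthogonal projection $Q_{\mathcal S}y$ of $y$ onto
$$\mathcal S=\{w:\Delta w_k\perp V_k\text{ for all }k<K\}.$$
Thus the continuous map $\Pi_C$ agrees at each point with one of finitely many linear maps. Along a segment, any two of these maps agree either everywhere or in at most one point. So the segment splits into finitely many pieces, on each of which $\Pi_C$ equals one $Q_{\mathcal S}$. It suffices to prove $\|Q_{\mathcal S}y\|\le A\|y\|$ for every choice of $V_k\in\mathcal V$.

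Fix an index $l$ and a vector $v$. Let $u\in\mathcal S$ represent the functional $w\mapsto v^{\mathrm T}w_l$, that is,
$$\sum_kW_ku_k^{\mathrm T}J_kw_k=v^{\mathrm T}w_l\quad\text{for all }w\in\mathcal S.$$
Then $v^{\mathrm T}(Q_{\mathcal S}y)_l=\sum_kW_ku_k^{\mathrm T}J_ky_k$. It is therefore enough to show
$$\sum_kW_k|u_k|\le A|v|.\tag{A11}$$
From now on, put
$$\mu_k=vI(k\ge l)-\sum_{j\le k}W_jJ_ju_j.$$
Testing with constant sequences gives $\mu_K=0$. Testing with $w_j=xI(j\le k)$, where $x\perp V_k$, gives $\mu_k\in V_k$. Set $u_0=u_{K+1}=0$ and $V_0=V_K=\{0\}$. Then
$$\mu_k\in V_k,\qquad\Delta u_k\perp V_k\qquad(0\le k\le K).\tag{A12}$$

*Step 2: $\max_k|\mu_k|\le A|v|$.* Define the knots $t_k=\sum_{j\le k}W_j$, and let $t^*$ be the midpoint of $(t_{l-1},t_l)$. Put $u(t)=u_k$ and $\mathsf J(t)=J_k$ on $(t_{k-1},t_k)$. Outside $[0,t_K]$, put $u(t)=0$ and extend $\mathsf J$ by its end values. Let
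$$\mu(t)=vI(t>t^*)-\int_{-\infty}^t\mathsf J(s)u(s)\,ds,$$
so that $\mu(t_k)=\mu_k$.

By (A12), $\mu^{\mathrm T}u$ has no jump at any knot. Away from the knots and $t^*$, its derivative is $-u^{\mathrm T}\mathsf Ju\le0$. It vanishes outside $[0,t_K]$. Hence $\mu^{\mathrm T}u\le0$ to the left of $t^*$, and $\mu^{\mathrm T}u\ge0$ to the right.

Let $r>0$, and let $x$ belong to every $V_k$ with $|t_k-t^*|<r$. Then $x^{\mathrm T}u$ is constant on $(t^*-r,t^*+r)$. For $0<s<r$, put
$$\Psi(s)=|\mu(t^*+s)-x|^2_{\mathsf J(t^*+s)^{-1}}+|\mu(t^*-s)-x|^2_{\mathsf J(t^*-s)^{-1}}.$$
Away from the knots, the terms in $x$ cancel on differentiation, and
$$\Psi'(s)=-2(\mu^{\mathrm T}u)(t^*+s)+2(\mu^{\mathrm T}u)(t^*-s)\le0.$$
By (A3), the jumps of $\mathsf J$ together multiply $\Psi$ by at most a constant. Writing $\mu^*=\mu(t^*)$, we obtain
$$|\mu(t)-x|\le A(|\mu^*-x|+|v|)\quad\text{for }|t-t^*|\le r.\tag{A13}$$

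List the knots as $t_{k_0},\ldots,t_{k_K}$ in order of distance from $t^*$, breaking ties arbitrarily. Put $U_0=\mathbb R^p$, $U_{j+1}=U_j\cap V_{k_j}$ and $d_j=\operatorname{dist}(\mu^*,U_j)$. Apply (A13) with $r=|t_{k_j}-t^*|$ and $x=P_{U_j}\mu^*$. It gives
$$\operatorname{dist}(\mu^*,V_{k_j})\le|\mu^*-\mu_{k_j}|\le A(d_j+|v|).$$
By (A10), $d_{j+1}\le A(d_j+|v|)$. Moreover, $d_{j+1}=d_j$ unless the dimension of $U_j$ drops, which happens at most $p$ times. Since $d_0=0$ and $U_{K+1}=\{0\}$, we get $|\mu^*|\le A|v|$. Taking $x=0$ and $r$ large in (A13) completes this step.

*Step 3: proof of (A11) when all $J_k$ are equal.* The substitution $u\mapsto J^{1/2}u$, $\mu\mapsto J^{-1/2}\mu$, $v\mapsto J^{-1/2}v$, $V\mapsto J^{-1/2}V$ reduces the problem to $J=I$. It changes $\chi$ by a bounded factor. Take $\Phi$ from Lemma A2, set $\mu_{K+1}=0$ and $W_{K+1}=1$, and put
$$\sigma_k=\{\Phi(\mu_{k-1})-\Phi(\mu_k)\}/W_k\qquad(l<k\le K+1).$$
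For $l<k\le K$, we have $\mu_{k-1}=\mu_k+W_ku_k$ and $\mu_{k+1}=\mu_k-W_{k+1}u_{k+1}$. With $\alpha=W_k^{-1}+W_{k+1}^{-1}$, subadditivity gives
$$\sigma_k-\sigma_{k+1}\ge\Phi(\alpha\mu_k-\Delta u_k)-\Phi(\alpha\mu_k)\ge|\Delta u_k|.$$
The last inequality uses (A12) and Lemma A2. Since $\sigma_{K+1}=0$ and $u_{K+1}=0$, it follows that $|u_k|\le\sigma_k$. Summing gives $\sum_{k>l}W_k|u_k|\le\Phi(\mu_l)$.

Reversing the order of the indices gives $\sum_{k<l}W_k|u_k|\le\Phi(\mu_{l-1})$. Finally, $W_lu_l=v+\mu_{l-1}-\mu_l$. By Step 2, (A11) holds with a constant $A_1$ that serves for every constant matrix $J(\tau)$, $\tau\in T$.

*Step 4: varying $J_k$.* Cut $\{1,\ldots,K\}$ greedily into blocks $\{s,\ldots,t\}$ on which $|J_k-J_s|\le1/(2A_1)$. The number of blocks is bounded, because $\sum_k|J_{k+1}-J_k|\le A$.

Consider the problem of Step 1 on one block, with the constant matrix $J_s$. By (A12) and summation by parts, $(u_s,\ldots,u_t)$ represents the functional $w\mapsto\sum_{k=s}^tv_k^{\mathrm T}w_k$, where
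$$v_k=vI(k=l)+W_k(J_s-J_k)u_k+\mu_{s-1}I(k=s)-\mu_tI(k=t).$$
By linearity and Step 3,
$$\sum_{k=s}^tW_k|u_k|\le A_1(|v|+|\mu_{s-1}|+|\mu_t|)+\frac12\sum_{k=s}^tW_k|u_k|.$$
Step 2 now bounds the contribution of each block by $A|v|$. This proves (A11). ■

**Proof of Theorem 2** Since $\Pi_C\theta=\theta$, Proposition 2 gives (3) with $\bar b=\theta$. Lemmas 1 and A1 yield $\|\hat\theta-\tilde\theta\|=O_p(n^{-1/2})$ uniformly. For any $\varepsilon>0$, equation (A9) with $s=0$ and Proposition 2 then give, with probability tending to one,
$$\|\hat\theta-\Pi_C\tilde\theta\|\le A\|r\|\le A\varepsilon\|\hat\theta-\tilde\theta\|+AM\ell_n.$$
This proves (i). By homogeneity,
$$\sqrt n(\hat\theta-\theta)=\Pi_C(\sqrt n\theta+G_n)-\sqrt n\theta+o_p(1).\tag{A14}$$

For (ii), let $y$ be a function on $T$ whose supremum norm and Lipschitz constant are at most $N$. Put $u=\Pi_Dy$, so that $\|u\|\le AN$ by Proposition 2. Moving $u_k$ towards $u_{k+1}$, or $u_{k+1}$ towards $u_k$, preserves feasibility. Hence
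$$\Delta u_k^{\mathrm T}J_{k+1}(u_{k+1}-y_{k+1})\le0\le\Delta u_k^{\mathrm T}J_k(u_k-y_k).$$
Subtracting gives
$$|\Delta u_k|\le A\big(|\Delta y_k|+|J_{k+1}-J_k|\,\|u-y\|\big)\le AN\Delta\tau_k.$$
So $\sqrt n\theta+u$ is feasible for $C$ once $n$ exceeds a bound that depends on $N$ but not on the grid. Conversely, if $b$ is feasible for $C$, then $b-\sqrt n\theta$ is feasible for $D$. For such $n$, therefore,
$$\Pi_C(\sqrt n\theta+y)-\sqrt n\theta=\Pi_Dy.$$

The paths of $G$ are continuous, and Lipschitz functions are dense among continuous functions on $T$. Given $\varepsilon>0$, we can thus choose $N$ so that, for large $n$, $G_n$ is within $\varepsilon$ of such a $y$ with probability at least $1-\varepsilon$. On that event, Proposition 2 for $C$ and $D$ gives
$$\|\Pi_C(\sqrt n\theta+G_n)-\sqrt n\theta-\Pi_DG_n\|\le A\varepsilon$$
on every grid. Together with (A14), this proves the expansion. The statement about laws follows because $G_n\to G$ in the bounded Lipschitz distance and the maps $\Pi_D$ have a common Lipschitz constant.

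Finally, $\Pi_D$ is the projection onto a closed convex cone, so
$$|G|_W^2=|\Pi_DG|_W^2+|G-\Pi_DG|_W^2.$$
If $D\ne\mathbb R^p$ and $K\ge2$, the non-degenerate centred normal vector $G(\tau_2)-G(\tau_1)$ lies outside $D$ with probability at least $1/2$. This proves (7). ■

**Proof of Theorem 3** The optimality conditions of the submodel give subgradients $g_k\in\partial L_{\tau_k}(\hat\theta_k^o)$ such that the vectors $\mu_k^o=-\sum_{j\le k}W_jP_{\mathcal E}g_j$ satisfy (A2) for the cone $C\cap\mathcal E$. Theorem 1 or 2 for the submodel gives $\|\hat\theta^o-\theta\|=O_p(n^{-1/2})$. Lemma 1(a) for the full model then gives $\|g\|=O_p(n^{-1/2})$. These bounds and those below are uniform.

If $C$ is polyhedral, or if $\mathcal E$ meets the interior of $C$, then $(C\cap\mathcal E)^*=C^*+\mathcal E^\perp$ (Rockafellar 1970, Corollary 23.8.1). In both cases of the theorem we can therefore choose $\mu_k\in C^*$ with $P_{\mathcal E}\mu_k=\mu_k^o$ and $\mu_0=\mu_K=0$. We claim that this can be done with
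$$\sum_k|\mu_k-\mu_{k-1}|=O_p(n^{-1/2}).\tag{A15}$$

In case (i) we use the bound of Hoffman (1952). It states that the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the violation, where the constant depends only on the coefficient matrix. Apply it to the system $\mu\in C^*$, $P_{\mathcal E}\mu=\mu_k^o$ at the point $\mu_{k-1}$. We can thus choose $\mu_1,\ldots,\mu_{K-1}$ successively with $|\mu_k-\mu_{k-1}|\le AW_k|g_k|$. The last term, $|\mu_{K-1}|$, is at most the sum of the others. This gives (A15).

In case (ii), take the sequence $\bar b$ from the proof of Theorem 1 for the submodel. By (4), $\mu_k^{\mathrm T}\Delta\bar b_k\ge\kappa\Delta\tau_k|\mu_k|/2$. By Theorem 1 and Lemma 1(a) for the submodel, both $\|\bar b-\hat\theta^o\|$ and $\max_k|P_{\mathcal E}g_k|$ are $O_p(\ell_n)$. Hence (A1) and (A2) give
$$\frac\kappa2\sum_{k<K}\Delta\tau_k|\mu_k|\le\sum_{k<K}\mu_k^{o\,\mathrm T}(\Delta\bar b_k-\Delta\hat\theta_k^o)=\sum_kW_k(P_{\mathcal E}g_k)^{\mathrm T}(\bar b_k-\hat\theta^o_k)=O_p(\ell_n^2).$$
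The spacing condition now yields (A15).

Put $\zeta_k=W_kg_k+\mu_k-\mu_{k-1}$. Then $\zeta_k\in\mathcal E^\perp$ and $\sum_k|\zeta_k|=O_p(n^{-1/2})$. For a feasible $b$, write $\Lambda(b)=\sum_j\max_k|b_{kj}|$, where the sum runs over the slope indices $j\notin\mathcal A$. By convexity and summation by parts,
$$\sum_kW_k\{L_{\tau_k}(b_k)-L_{\tau_k}(\hat\theta_k^o)\}\ge\sum_{k<K}\mu_k^{\mathrm T}\Delta b_k+\sum_k\zeta_k^{\mathrm T}b_k\ge-\Lambda(b)\sum_k|\zeta_k|.$$
With probability tending to one, $\sum_k|\zeta_k|\le\lambda/2$ and $\max_k|\hat\theta^o_{kj}|>a\lambda$ for all $j\in\mathcal A$. For $b$ near $\hat\theta^o$, the penalty then exceeds its value at $\hat\theta^o$ by exactly $\lambda\Lambda(b)$. The objective (2) thus increases by at least $\lambda\Lambda(b)/2\ge0$, so $\hat\theta^o$ is a local minimiser. ■
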